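# How much data does a risk model need to withstand subgroup calibration review?

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician who watches a risk model in use may learn that its scores are unreliable for some group of patients. Proportional multicalibration was introduced to limit this possibility. We determine how much training data it takes to prevent it.

We model the clinician as an arbitrary valid test of calibration by group, run on $N$ fresh records of group, score and outcome. Suppose $k$ such tests are announced, each compares at most $a$ groups, and the outcome has prevalence at most $\pi$. We prove that
$$\tilde\Theta\big(N\log k+\sqrt a\,N(\pi N)^{1/4}\big)$$
training samples are sufficient to withstand them all, and necessary when $k\ge N^8$ and $5\le a\le\sqrt{\pi N}$. For constant $a$ and $\pi$ and polynomial $k$, this is $N^{5/4}$. Obtaining the same protection through multicalibration costs $N^{3/2}$.

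The upper bound is attained by a deterministic predictor that essentially preserves the accuracy of any given model. The lower bound holds for randomized predictors. It shows that every training procedure can, on some population, be exposed by a public test that uses a vanishing fraction of the training sample size.

**Data and Code Availability** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB)** No human subjects were involved.

## 1 Introduction

Clinical risk scores are usually trained once, frozen, and then used by people who see how their patients fare. If a score of 0.2 turns out to mean one thing for one group and another for a second group, those people may notice. They then have reason to read the score through the patient's identity.

La Cava et al. (2023) made this concern the basis of *proportional multicalibration* (PMC), a relative-error form of multicalibration (Hébert-Johnson et al., 2018). They argued that PMC limits what a decision maker can learn about the model's reliability for different groups, and they left its sample complexity open. Their argument raises a more basic question. If the decision maker will see $N$ patients, how many patients must the model have seen?

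Two known results suggest very different answers. A forecaster that keeps updating can pass any announced valid test with no prior data (Sandroni, 2003), but a frozen model cannot update. A frozen model can instead push its multicalibration error below the detection threshold $N^{-1/2}$. Error $\varepsilon$ costs $\tilde\Theta(\varepsilon^{-3})$ samples (Collina et al., 2026), so this route costs $N^{3/2}$.

We show that for announced tests the answer is $N^{5/4}$. With rare outcomes the same law holds when events are counted instead of patients. In the worst case, a model trained on $e$ events can withstand reviews that see about $e^{4/5}$ events, and no more.

Each direction needs a new argument. The upper bound must handle every valid test, on score bins that the learner itself chose from the data. We compress the training sample into a summary after which further information about the population has almost no predictive value. The lower bound must use tests that know neither the population nor the predictor. We build a population in which risks within small blocks are tied together by known offsets. Tests on pairs of records force the learner to respect the offsets, which spreads its scores over more bins than it can estimate.

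## 2 Reconciling Calibration and Trust

### 2.1 Preliminaries

Patients $z=(x,y)$ are drawn from a distribution $D$ on $\mathcal X\times\{0,1\}$, with $\mathcal X$ finite. We call $D$ *admissible* if $\mathbb E_D[y]\le\pi$ and its feature marginal is at most $B$ times a known reference distribution. One can always take $B=|\mathcal X|$, and $B=1$ if the marginal is known. We assume $\pi N\ge1$ and $k\ge2$.

A predictor $R$ assigns each $x$ a score in $[0,1]$. A randomized predictor draws the score afresh for each patient. An *attribute* is a map $A:\mathcal X\to\{1,\dots,a\}$, and different attributes may overlap arbitrarily. A patient's *record* is $(A(x),R(x),y)$.

We write $\mathrm{kl}(q,r)$ for the Bernoulli KL divergence and use the bound $\mathrm{kl}(q,r)\le (q-r)^2/(r(1-r))$. The notation $\tilde O$ hides one factor $\log(2BN)$, powers of the logarithms of $N,a,\log k,\log B$, and constants depending on the tolerance $\eta$ below. Proofs are in Appendix A.2.

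### 2.2 Measuring Trust via Reviews

Calibration by group is the condition $\mathbb E[y\mid A,R]=R$. It is equivalent to sufficiency together with overall calibration (Barocas et al., 2019). We allow a decision maker to reason in any way that rarely raises a false alarm.

**Definition 1 (Review).** A *review of level $\delta$* is an attribute together with a possibly randomized test that reads $N$ independent records and may reject. Under every law of records with $\mathbb E[y\mid A,R]=R$, it must reject with probability at most $\delta$.

**Definition 2 (Withstanding a review).** Fix $\eta\in(0,1)$. A predictor *withstands* a level-$\delta$ review under $D$ if the review rejects it with probability at most $\delta+\eta$.

A review may choose bins from the data, fit a model to the residuals, or stop early. We bound each review's rejection probability separately. Among many reviews, some will reject even the true risk by chance.

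### 2.3 Withstanding every review is as costly as multicalibration

We first quantify the protection that proportional calibration gives. We use a two-sided version with no discarded patients.

**Proposition 1.** *Suppose $|\mathbb E[y\mid A,R]-R|\le\alpha\min(R,1-R)$ almost surely, with $\alpha\le1/2$. Then every level-$\delta$ review on $A$ rejects with probability at most $\delta+\alpha\sqrt{2\pi N}$.*

Relative error $\alpha$ therefore protects a model for about $1/\alpha^2$ observed events, against all reviews at once. The next proposition bounds the cost of such universal protection.

**Proposition 2.** *For any $k$ attributes, there is a learner using $\tilde O(N\log k+aN\sqrt{\pi N})$ samples whose output, for every admissible $D$ and with probability at least $1-\eta$, withstands every review on those attributes.*

For constant $a$ and $\pi=1$ this is the known multicalibration rate, and it cannot be improved. Collina et al. (2026) give polylogarithmically many groups $S$ for which attaining
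$$\max_S\sum_r\big|\mathbb E[(y-r)\mathbf 1\{x\in S,R=r\}]\big|\le\varepsilon$$
with probability $2/3$ requires $\tilde\Omega(\varepsilon^{-3})$ samples. If this error exceeds a large multiple of $N^{-1/2}$, a review that sums residuals with the right sign in each bin rejects.

That review must know the signs of the model's errors in advance. A decision maker who learns from experience has no such knowledge.

## 3 Announced Reviews

We now fix the reviews before the population is chosen, and let the learner know them. Our main result is the following pair of bounds.

**Theorem 3.** *For any $k$ reviews and any base predictor $R_0:\mathcal X\to[0,1]$, there is a learner using*
$$n=\tilde O\big(N\log k+\sqrt a\,N(\pi N)^{1/4}\big)$$
*samples with the following guarantee. For every admissible $D$, with probability at least $1-\eta$, it outputs a deterministic predictor $R$ that withstands all $k$ reviews and satisfies $\mathbb E_D(y-R)^2\le\mathbb E_D(y-R_0)^2+1/N$.*

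**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix $\delta\in(0,1/2)$. Let $\pi N$ be sufficiently large, $5\le a\le\sqrt{\pi N}$ and $k\ge N^8$. There are a finite domain, a known feature marginal and at most $k$ reviews of level $\delta$ that defeat every learner using*
$$n\le\frac{N\log k+\sqrt a\,N(\pi N)^{1/4}}{\log^C(\pi N)}$$
*samples. That is, for some admissible $D$, with probability at least $1/3$ over training, some review rejects the learner's possibly randomized predictor with probability at least $1-\delta$.*

**Comparison to Multicalibration.** Announcing the reviews replaces the overhead $a\sqrt{\pi N}$ of Proposition 2 by its square root. The learner may leave calibration errors far larger than $N^{-1/2}$, as long as no announced review can locate them. By Theorem 4, a polynomial overhead remains.

**Comparison to Outcome Indistinguishability.** Reviews are closely related to the multi-sample distinguishers of Dwork et al. (2021). They reduce such distinguishers to single-sample ones by a hybrid argument, which loses a factor $N$ in advantage, and leave a full treatment to future work. Theorems 3 and 4 give the tight rate for tests that see groups, scores and outcomes.

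### 3.1 Learning predictors that withstand review

By the minimax theorem we may assume that $D$ is drawn from a known prior. The learner then keeps only a summary $W$ of its data, with the following property.

**Lemma 5.** *Let $D$ be a random distribution on a finite set. Suppose it takes finitely many values, any two within a factor $e^L$ pointwise, where $L\ge2$. Let $M\ge1$, $J=\lceil\log_2(LM)\rceil$ and $n_0=\lceil128LJ^2M\rceil$. From at most $Jn_0$ samples, Algorithm 1 computes a finite-valued $W$ such that*
$$I(z;V\mid W)\le\frac{I(D;V\mid W)+1}{M}\tag{1}$$
*for every finite-valued $V$ jointly distributed with $(D,W)$. Here $z$ is drawn from $D$, independently of $(W,V)$ given $D$.*

The variable $V$ may depend on both the population and the learned model. This is what lets us handle score bins chosen from the data.

For a price $\lambda$ per unit of information, define
$$G(\lambda,W)=\sup_V\big\{I(z;V\mid W)-\lambda I(D;V\mid W)\big\}.$$

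> **Algorithm 1.** Let $W_0$ be constant and $\lambda_j=j/(JM)$. For $j=0,\dots,J-1$:
>
> 1. Choose the law of a variable $V$ given $(D,W_j)$ whose objective at price $\lambda_{j+1}$ is nonnegative and within $G(\lambda_j,W_j)/4$ of $G(\lambda_{j+1},W_j)$.
> 2. Choose $0\le t<n_0$ minimizing $I(z_{t+1};V\mid W_j,z_1,\dots,z_t)$, where the $z_i$ are fresh samples. Draw $z_1,\dots,z_t$.
> 3. Draw $V'$ from the conditional law of $V$ given $(W_j,z_1,\dots,z_t)$. Set $W_{j+1}=(W_j,V')$ and discard the samples.
>
> Output $W=W_J$.

The choices in steps 1 and 2 depend only on the prior. The predictor is $\Pr[y=1\mid x,W]$, rounded to a geometric grid like the one La Cava et al. (2023) use for PMC.

The grid needs about $\sqrt{\pi N}$ points, so a record takes $K\approx a\sqrt{\pi N}$ values. One use of (1) shows that a record reveals about $K/M$ nats about $D$. A second use shows that $N$ records provide about $N^2K/M^2$ nats of evidence against calibration. Hence $M\approx N\sqrt K$ suffices.

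### 3.2 A learner cannot escape by using fewer scores

A learner could try to reduce $K$ by merging or randomly rounding scores. Theorem 4 must rule out every such strategy. Take $a$ and $\pi$ constant. The hard population has $m\approx\sqrt N$ blocks, each with one unknown baseline risk and a known pattern of offsets.

One family of tests forces the scores within a block to follow the offsets. The patterns are chosen so that shifted copies of them cannot be packed into few bins. Many scores therefore land in sparsely occupied bins. There a second test detects squared error $m^{-3/2}$, while the learner's squared error is about $m/n$. This forces $n\gtrsim m^{5/2}\approx N^{5/4}$.

## 4 Discussion and Conclusion

We have determined, up to logarithmic factors, how much data prevents announced decision makers from learning to distrust a risk model on particular groups. For constant $a$ and $\pi$ and polynomially many reviews, the cost is polynomially smaller than that of multicalibration and polynomially larger than the size of the review. In particular, passing an announced review does not certify calibration error of order $N^{-1/2}$.

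The results have limits. The learner is obtained by a minimax argument and is not computationally efficient. Its sample size carries a factor $\log B$, which we do not know to be necessary. The lower bound uses many artificial attributes and loses large logarithmic factors. The optimal rate for polylogarithmically many reviews remains open.

## Appendix A

### A.1 Related Work

**Sample complexity of calibration.** The closest results are those of Collina et al. (2026) and Noarov and Roth (2026), who attain the $\varepsilon^{-3}$ rate with randomized and deterministic predictors respectively. Lu et al. (2026) show that calibrated multiaccuracy costs $\tilde\Theta(\varepsilon^{-5/2})$ samples for randomized predictors and polynomially many groups. At $\varepsilon=N^{-1/2}$ their exponent coincides with ours. Their guarantee is different, since it permits constant calibration error within a group. Rothblum and Yona (2021) apply multi-sample outcome indistinguishability to multi-group learning.

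**Sources of the techniques.** Using the minimax theorem to pass a known test is due to Sandroni (2003). On a fixed alphabet of size $K$, a $\sqrt K$ gap between learning and fooling a test appears in sample amplification (Axelrod et al., 2020). Elder (2016) showed that posterior means can fail on queries that depend on them, which is the difficulty Lemma 5 addresses.

The objective $G$ is an information bottleneck (Tishby et al., 1999), and (1) is an approximate strong data processing inequality (Anantharam et al., 2013). Step 2 of Algorithm 1 uses the chain-rule argument of Montanari (2008) and Raghavendra and Tan (2012). Charging a selected index by its mutual information follows Russo and Zou (2016). Our collision statistic is of the kind used by Paninski (2008) and Lee et al. (2023).

### A.2 Proofs for Theorems in the Main Text

#### Proof of Proposition 1

Let $Q$ be the law of a record after redrawing $y$ from $\mathrm{Ber}(R)$. It is calibrated by group. We have $\mathrm{kl}(\mathbb E[y\mid A,R],R)\le2\alpha^2R$ and $\mathbb ER\le\pi/(1-\alpha)\le2\pi$. So $N$ true records have KL divergence at most $4\alpha^2\pi N$ from $Q^{\otimes N}$. Apply Pinsker's inequality. ∎

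#### Proof of Lemma 5

Put $G_j=G(\lambda_j,W_j)$. A constant $V$ shows that $G$ is nonnegative, and $G$ is nonincreasing in the price, so step 1 is always possible. All conditional laws of $z$ are mixtures of values of $D$. They are therefore within a factor $e^L$ of each other, and $G_0\le L$.

It suffices to prove $G_{j+1}\le G_j/2$. Then $G_J\le1/M$, which is (1).

Fix $j$ and write $W=W_j$. For the $V$ of step 1, let $g=I(z;V\mid W)$ and $\iota=I(D;V\mid W)$. Define $g'$ and $\iota'$ in the same way for $V'$.

*The chosen variable carries little information.* We have $g-\lambda_j\iota\le G_j$ and $g-\lambda_{j+1}\iota\ge0$. Subtracting, and then substituting back, gives
$$\iota\le JMG_j,\qquad g\le JG_j.\tag{2}$$

*The posterior sample carries no more.* Write $z^t=(z_1,\dots,z_t)$. The triples $(W,z^t,V)$ and $(W,z^t,V')$ have the same law. By data processing,
$$\iota'\le I(z^t;V'\mid W)=I(z^t;V\mid W)\le\iota.\tag{3}$$

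*The posterior sample is almost as useful.* By the chain rule,
$$\sum_{t<n_0}I(z_{t+1};V\mid W,z^t)=I(z^{n_0};V\mid W)\le\iota.$$
So the term chosen in step 2 is at most $\iota/n_0$. That term is the KL divergence between the laws of $(W,z^t,V,z_{t+1})$ and $(W,z^t,V',z_{t+1})$. Hence the laws $Q$ of $(W,V,z)$ and $Q'$ of $(W,V',z)$ satisfy $\mathrm{KL}(Q\|Q')\le\iota/n_0$.

Let $\Pi(w,v,z)=\Pr[W=w,V=v]\Pr[z\mid W=w]$, which is unchanged if $V'$ replaces $V$. The densities $f=dQ/d\Pi$ and $f'=dQ'/d\Pi$ lie in $[0,e^L]$. With $\phi(u)=u\ln u-u+1$, we have $g=\int\phi(f)\,d\Pi$ and $g'=\int\phi(f')\,d\Pi$.

The map $s\mapsto\sqrt{\phi(s^2)}$ has squared derivative $u\ln^2u/\phi(u)$ at $u=s^2\neq1$. This is at most $2+\max(\ln u,0)$:

- For $u\le1$, the function $2\phi(u)-u\ln^2u$ has derivative $-\ln^2u$ and vanishes at $1$, so it is nonnegative.
- For $u=e^v\ge1$, we have $(2+v)\phi(u)-uv^2=e^v(v-2)+v+2$. This vanishes at $v=0$ and has derivative $\phi(e^v)\ge0$.

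The map is therefore $\sqrt{2L}$-Lipschitz on $[0,e^{L/2}]$. By the triangle inequality in $L^2(\Pi)$, and because squared Hellinger distance is at most KL divergence,
$$\sqrt g-\sqrt{g'}\le\sqrt{2L}\,\big\|\sqrt f-\sqrt{f'}\big\|_{L^2(\Pi)}\le\sqrt{2L\iota/n_0}.$$
With (2), this gives
$$g-g'\le2\sqrt{2Lg\iota/n_0}\le G_j/4.\tag{4}$$

*Little remains to be gained.* Let $V''$ be any variable jointly distributed with $(D,W_{j+1})$. The pair $(V',V'')$ is a candidate in $G(\lambda_{j+1},W)$, and both informations obey the chain rule. Therefore
$$G_{j+1}\le G(\lambda_{j+1},W)-(g'-\lambda_{j+1}\iota')\le \frac{G_j}4+(g-g')-\lambda_{j+1}(\iota-\iota')\le \frac{G_j}2,$$
by (3) and (4). ∎

#### Proof of Theorem 3

**Smoothing.** Let $P_0$ be the reference feature distribution with an independent fair label, and let $\tau=\eta/(4N)$. The learner can simulate samples from $(1-\tau)D+\tau P_0$. Passing to this mixture changes rejection probabilities by at most $\eta/4$. It changes differences of squared losses by at most $1/(2N)$.

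From now on $D$ denotes the mixture. It satisfies $\tau P_0\le D\le2BP_0$ and has prevalence at most $2\pi$. Say the learner *fails* if, under $D$, some review rejects with probability above $\delta+\eta/2$, or its squared loss exceeds that of $R_0$ by more than $1/(2N)$.

**Minimax.** Scores will lie in a fixed finite grid, so there are finitely many deterministic learners with a given sample size. By the minimax theorem, it suffices to achieve failure probability at most $\eta$ against each finitely supported prior on $D$.

Fix such a prior. Let $W$ be given by Lemma 5, with $L=\ln(2B/\tau)$ and an integer $M$ chosen below. Write $P_W$ and $P_{W,V}$ for the conditional laws of a fresh $z$.

**Rounding.** Let $\alpha^2=\eta^3/(100\pi N)$. Take the points $\frac12(1+\alpha)^{-i}$, $i\ge0$, down to the first one that is at most $\alpha^2\pi$, together with their reflections about $1/2$. A record then takes at most $K=O_\eta(a\sqrt{\pi N}\log 2N)$ values.

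Let $q(x)=P_W(y=1\mid x)$. Obtain $R(x)$ by rounding $q(x)$ to the grid in the direction of $1/2$. If $q\le1/2$, then $q\le R\le\max((1+\alpha)q,\alpha^2\pi)$, which gives $\mathrm{kl}(q,R)\le2\alpha^2(q+\pi)$. By symmetry the same bound holds if $q>1/2$. Thus $\mathbb E\,\mathrm{kl}(q,R)\le6\alpha^2\pi$.

Let $Q_W$ draw $x$ from the marginal of $P_W$ and $y$ from $\mathrm{Ber}(R(x))$. Under $Q_W$, the predictor is calibrated by group for every attribute. For every $V$, (1) gives
$$\mathbb E\,\mathrm{KL}(P_{W,V}\|Q_W)=I(z;V\mid W)+\mathbb E\,\mathrm{kl}(q,R)\le\frac{I(D;V\mid W)+1}M+6\alpha^2\pi.\tag{5}$$

**One record reveals little.** Let $F$ be the index of the first review that rejects with probability above $\delta+\eta/2$. If there is none, set $F=0$ and let $A_0$ be constant. Then $F$ is a function of $(D,W)$. Put $\kappa=1+\ln(k+1)$.

Let $Z_1,\dots,Z_N$ be the records, under attribute $A_F$, of fresh patients $z_1,\dots,z_N$. Let $u$ be the law of one record given $(D,W)$, and let $\hat u=\lceil Mu\rceil$ coordinatewise.

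The vector $\hat u$ takes at most $(M+1)^K$ values. Its normalization is at least $uM/(M+K)$ coordinatewise, so the KL divergence from $u$ to that normalization is at most $K/M$. Hence $I(D;Z_1\mid W,F,\hat u)\le K/M$.

Also $I(\hat u;Z_1\mid W,F)\le I(z_1;F,\hat u\mid W)$, which (1) bounds by $(\kappa+K\ln(M+1))/M$. Adding the two bounds,
$$I(D;Z_1\mid W,F)\le\frac\Gamma M,\qquad\Gamma:=\kappa+K\big(1+\ln(M+1)\big).\tag{6}$$

**The whole review finds little evidence.** Let $V_i=(F,Z_1,\dots,Z_{i-1})$. The records are i.i.d. given $(D,W)$, so (6) gives
$$I(D;V_i\mid W)+1\le\kappa+N\Gamma/M.$$
Let $\bar Q$ be the law of a record under $Q_W$ and $A_F$. By the chain rule, data processing and (5),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_1,\dots,Z_N\mid W,F)\,\big\|\,\bar Q^{\otimes N}\big)\le\sum_{i=1}^N\mathbb E\,\mathrm{KL}(P_{W,V_i}\|Q_W)\le\frac{N\kappa}M+\frac{N^2\Gamma}{M^2}+\frac{6\eta^3}{100}.$$
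Take $M=\big\lceil C_\eta N\big(\kappa+\sqrt{K\ln(2aN\kappa)}\big)\big\rceil$ with $C_\eta$ large. The right side is then at most $\eta^3/10$.

Condition on $W$ and on a value $F\ne0$. Review $F$ rejects the true records with probability above $\delta+\eta/2$, and rejects $\bar Q^{\otimes N}$ with probability at most $\delta$. By Pinsker's inequality, the conditional divergence is at least $\eta^2/2$. Hence $\Pr[F\ne0]\le\eta/5$.

**Accuracy.** Let $F'$ indicate that the squared loss of $R$ exceeds that of $R_0$ by more than $1/(2N)$. The forecast that uses $R_0$ when $F'=1$, and $R$ otherwise, improves on $R$ by at least $\Pr[F'=1]/(2N)$.

The best forecast given $(x,W,F')$ is $q'=\mathbb E[y\mid x,W,F']$. It improves on $R$ by $\mathbb E(q'-R)^2\le\frac12\mathbb E\,\mathrm{kl}(q',R)$. Applying (5) with $V=F'$ gives
$$\Pr[F'=1]\le N(2/M+6\alpha^2\pi)\le\eta/5.$$

The total failure probability is below $\eta$. The sample size is $O(LM\log^3(LM))$, as claimed. ∎

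#### Proof of Proposition 2

Use the preceding construction with $M=\lceil C_\eta N(\kappa+K\ln(2aN\kappa))\rceil$. Now let $F$ be the first attribute whose true record law has KL divergence above $\eta^2/(2N)$ from its record law under $Q_W$, and $0$ if there is none.

Inequality (6) used only that $F$ is a function of $(D,W)$ with at most $k+1$ values, so it still holds. Combining it with (5) for $V=F$,
$$\mathbb E\,\mathrm{KL}(u\|\bar Q)\le\frac{\Gamma+\kappa}M+6\alpha^2\pi\le\frac{\eta^3}{10N}.$$
So $\Pr[F\ne0]\le\eta/5$. When $F=0$, Pinsker's inequality shows that every level-$\delta$ review on these attributes rejects with probability at most $\delta+\eta/2$. ∎

#### Proof of Theorem 4

We prove the two terms separately and use whichever construction gives the larger bound. Notation is local to this proof.

Let $\ell$ be the largest integer with $\ell^{21}4^\ell\le\pi N$. We assume that $\ell$ is large, and $o(1)$ refers to $\ell\to\infty$. Set
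$$m=2^\ell,\quad t=4\ell^2,\quad w=\min\{m,\lfloor(a-1)/4\rfloor\},\quad\Lambda=\ell^6,\quad f=\ell^{-4},\quad\varepsilon=w^{1/4}m^{-3/4}.$$
Then $2/m\le\varepsilon\le m^{-1/2}$.

**Step 1: offset patterns that cannot be packed.** A *scale* is one of the $\ell+2$ numbers $1/m,2/m,4/m,\dots,2$. At scale $h$, partition $[0,2)$ into half-open intervals of length $h$, and let $I_h(r)$ be the one containing $r$. There are fewer than $4m$ intervals in all. A family $H$ of them is *sparse* if
$$\sum_{I\in H}|I|^2\le\frac1{68\ell^2m}.$$

A *path* is a sequence $\xi_0,\dots,\xi_t$ in the grid $\{j/(4m):0\le j<m\}$ whose increments $d_s=\xi_{s+1}-\xi_s$ lie in $\{0,\pm2^{s\bmod\ell}/(4m)\}$.

Given scores $r_0,\dots,r_t\in[0,1]$, let $\Delta_s=r_{s+1}-r_s-d_s$, and let $h_s$ be the smallest scale that is at least $|\Delta_s|$. The scores *trace the path in $H$* if $I_{h_s}(r_s)\in H$ for all $s<t$.

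**Claim 1.** *There are $m$ paths such that, in every sparse family, at most $m/4$ of them can be traced.*

*Proof.* Generate a path from $\xi_0=0$ by uniformly resampling, at step $s$, bit $s\bmod\ell$ of the integer $4m\xi_s$. If $s'\ge s+\ell$, then $\xi_{s'}$ is uniform on the grid and independent of $\xi_0,\dots,\xi_s$.

Fix a sparse $H$, and suppose some scores trace the path in it. Scan the indices $0,\dots,t-1$ in decreasing order of $h_s$. Keep an index as an *anchor* if it is at distance at least $\ell$ from all anchors kept so far. Every index is then at distance less than $\ell$ from an anchor whose scale is at least its own.

It follows that the first anchor is below $\ell$, the last is at least $t-\ell$, and consecutive gaps lie in $[\ell,2\ell-1]$. So there are at least $q=2\ell$ gaps. The first $q+1$ anchors have at most $\ell^{q+1}$ possible positions.

Let $s<s'$ be consecutive anchors with intervals $I,I'\in H$, and put $h=\max(|I|,|I'|)$. All other anchors are at distance at least $\ell$ from $[s,s']$, so every index in $[s,s']$ has scale at most $h$. Summing the $\Delta$'s shows that $\xi_{s'}-\xi_s$ is within $2\ell h$ of the difference between the left endpoints of $I'$ and $I$.

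For fixed positions and intervals, this allows at most $16\ell mh+1$ of the $m$ values of $\xi_{s'}$. Its probability given $\xi_0,\dots,\xi_s$ is therefore at most $17\ell h\le17\ell m|I||I'|$.

Multiply over the $q$ gaps, using $|I|\le m|I|^2$ for the two end intervals. Summing over positions and intervals, the path can be traced with probability at most
$$\ell^{q+1}(17\ell m)^q\,m^2\,(68\ell^2m)^{-(q+1)}\le m4^{-q}=m^{-3}.$$

Now draw $m$ independent paths. There are at most $2^{4m}$ families $H$, so the claim fails with probability at most $2^{4m}2^mm^{-3m/4}<1$. ∎

**Step 2: the population.** There are $w$ *sites*, each containing $m$ *blocks*, one for each path of Claim 1. Block $i$ consists of points $(i,0),\dots,(i,t)$, each of mass $\pi/(wm(t+1))$. One further point has mass $1-\pi$ and outcome $0$. The true risks are
$$p(i,s)=\tfrac14+\xi_{i,s}+\theta_i,$$
where the $\theta_i$ are independent and uniform on $[0,b]$, with $b=\ell t\varepsilon\le1/4$.

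Given a predictor, draw independent scores for the points of a block. Call the block *lucky* if $|r_s-p(i,s)|<\varepsilon$ for some $s<t$. Suppose that
$$n\le\frac{wm}{\pi\ell b^2}=\frac{\sqrt w\,m^{5/2}}{16\pi\ell^7}.\tag{7}$$
The right side is at least $\sqrt a\,N(\pi N)^{1/4}/\log^{O(1)}(\pi N)$.

Compare training with a modified experiment in which the labels in block $i$ are generated as if $\theta_i=0$. The KL divergence between the two experiments is at most $\frac{16}3 n\pi b^2/(wm)=o(1)$. In the modified experiment the scores are independent of $\theta_i$, so the block is lucky with probability at most $2t\varepsilon/b=2/\ell$. By Pinsker's inequality it is lucky with probability $o(1)$ in the real experiment too.

By Markov's inequality and averaging, there is a fixed $\theta$ for which, with probability $1-o(1)$ over training,
$$\text{a uniformly random block is lucky with probability at most }1/4.\tag{8}$$
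We now construct reviews, independent of $\theta$, that expose every predictor satisfying (8).

**Step 3: the reviews.** Take a multiset of $m^{16}$ sign vectors $\sigma\in\{\pm1\}^{wm}$ whose uniform distribution is unbiased and 8-wise independent. To obtain one, evaluate the polynomials of degree at most $7$ over $\mathbb F_{m^2}$ at $wm$ distinct points and apply a nontrivial additive character.

There is one review for each such $\sigma$, each $s<t$, and each of the three possible increments $d$ at step $s$. This makes $3tm^{16}\le N^8$ reviews.

Let $\mathcal B_{s,d}$ be the set of blocks with increment $d$ at step $s$. For $i\in\mathcal B_{s,d}$, give $(i,s)$ the role *source* and $(i,s+1)$ the role *target*. On these points the attribute reports the site, the sign $\sigma_i$ and the role. All other points share one category. There are $4w+1\le a$ categories.

A review runs $\ell$ independent trials and rejects if any trial does. A trial uses three batches of $N_0=\lfloor N/(3\ell)\rfloor$ records. The expected number of records in a batch from any one point $(i,s)$ is
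$$\nu=\frac{N_0\pi}{wm(t+1)}\ge\frac{\ell^{17}m}w\ge1.$$

The first batch labels intervals. An interval $I$ is *heavy* at site $c$ if more than $2\nu\Lambda(m|I|)^2$ source records from $c$ have scores in $I$. Otherwise it is *light*. The law of this labeling does not depend on $\sigma$.

The other two batches are used to run *probes*. A probe specifies two roles, a kernel $\psi_c(r,r')\in[-1,1]$ for each site, and an exponent $\beta\in\{0,1\}$. Let records $z,z'$ have scores $r,r'$ and outcomes $y,y'$. If they come from the same site $c$ and have the specified roles, put
$$F(z,z')=\sigma(z)\,\sigma(z')\,\psi_c(r,r')\,(y'-r')^\beta,$$
where $\sigma(z)$ is the sign reported in $z$. Otherwise put $F=0$. Define
$$\varphi(z)=\sum_{z'\in\text{batch }2}F(z,z'),\qquad U=\sum_{z\in\text{batch }3}\varphi(z)(y-r),\qquad V=\sum_{z\in\text{batch }3}\varphi(z)^2.$$
The trial rejects if $U^2>\ell V$ for any of the following $2\ell+3$ probes.

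- *Offset probes.* Take a scale $h>1/m$, $\beta=0$, and roles (source, target) or (target, source). With $\Delta=r_{\rm target}-r_{\rm source}-d$, the kernel is
$$\mathrm{sgn}(\Delta)\,\mathbf 1\{h/2<|\Delta|\le h\}\,\mathbf 1\{I_h(r_{\rm source})\text{ is light at }c\}.$$
- *Collision probe.* Take $\beta=1$ and roles (source, source). The kernel indicates that $r$ and $r'$ lie in the same light interval of length $1/m$.

To check the level, suppose the records are calibrated by group. Condition on everything except the outcomes in batch 3, which are then independent $\mathrm{Ber}(r)$ variables. Hoeffding's inequality gives $\Pr[U^2>\ell V]\le2e^{-2\ell}$. The review therefore has level $2\ell(2\ell+3)e^{-2\ell}\le\delta$.

**Step 4: a condition for power.** Fix $\theta$, the predictor, $(s,d)$, the labeling and a probe. Let $\mu(\sigma)=\mathbb E U$, and define
$$\mathcal N(\sigma)=N_0^2\,\mathbb EF^2+N_0^3\,\mathbb E_z(\mathbb E_{z'}F)^2+N_0^3\,\mathbb E_{z'}\big(\mathbb E_z[F\cdot(y-r)]\big)^2.$$
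Expanding the squares shows that both $\operatorname{Var}U$ and $\mathbb EV$ are at most $\mathcal N(\sigma)$. Call the probe *strong* if $\mathbb E_\sigma\mu\neq0$ and $(\mathbb E_\sigma\mu)^2\ge\ell^2\,\mathbb E_\sigma\mathcal N$.

**Claim 2.** *A strong probe rejects with probability at least $1/1296$ over a uniform $\sigma$ and batches 2 and 3.*

*Proof.* The function $\mu$ is a polynomial of degree at most two in $\sigma$. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\mathbb E\mu^4\le81(\mathbb E\mu^2)^2$ for such polynomials in independent signs, and hence in 8-wise independent signs. By the Paley–Zygmund inequality, $\mu(\sigma)^2\ge\frac12(\mathbb E_\sigma\mu)^2$ with probability at least $1/324$.

Also $\mathcal N(\sigma)\le648\,\mathbb E_\sigma\mathcal N$ except with probability $1/648$. So with probability at least $1/648$ we have $\mu\ne0$ and $\mu^2\ge16\ell\mathcal N$.

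For such $\sigma$, Chebyshev's and Markov's inequalities bound each of $\Pr[|U|\le|\mu|/2]$ and $\Pr[\ell V>\mu^2/4]$ by $1/4$. ∎

We will need these averages explicitly. Let $r_i$ be a score drawn for the point of block $i$ that has the probe's first role, and let $e_i$ be the true risk of that point minus $r_i$. Define $r'_j$ and $e'_j$ independently for the second role. Write $\psi_{ij}=\psi_c(r_i,r'_j)$. Sums below run over blocks of $\mathcal B_{s,d}$, and pairs lie in a common site. Pairwise independence of the signs gives
$$\mathbb E_\sigma\mu=\nu^2\sum_i\mathbb E\big[\psi_{ii}\,e_i\,(e'_i)^\beta\big],\tag{9}$$
$$\mathbb E_\sigma\mathcal N\le\sum_{i,j}\Big(\nu^2\,\mathbb E\psi_{ij}^2+\nu^3\,\mathbb E\big(\mathbb E[\psi_{ij}(e'_j)^\beta\mid r_i]\big)^2+\nu^3\,\mathbb E\big(\mathbb E[\psi_{ij}e_i\mid r'_j]\big)^2\Big).\tag{10}$$

**Step 5: some probe is strong.** The *load* of $I$ at site $c$ is $\sum_i\Pr[R(i,s)\in I]$, summed over the blocks of $\mathcal B_{s,d}$ in $c$. Call a labeling *accurate* if heavy intervals have load at least $\Lambda(m|I|)^2$ and light intervals have load at most $4\Lambda(m|I|)^2$.

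Each count in batch 1 is binomial with mean $\nu$ times the load. By Chernoff's bound, the labeling is accurate with probability at least $1-4wm\,e^{-\Lambda/3}\ge1/2$.

**Claim 3.** *If (8) holds, then for some $(s,d)$ every accurate labeling has a strong probe.*

*Proof.* Suppose not. For each $(s,d)$, fix an accurate labeling with no strong probe. Let $H_c$ contain the intervals that are heavy at site $c$ in any of these labelings.

For a fixed step and scale, the loads at one site sum to $m$ over all intervals and increments. Hence
$$\sum_{I\in H_c}|I|^2\le\frac{t(\ell+2)}{\Lambda m},$$
and $H_c$ is sparse.

Draw a uniform block and independent scores for its points. By Claim 1 and (8), with probability at least $1/2$ the block is not lucky and its scores do not trace its path in its site's family $H_c$. There are $3t(\ell+2)\le1/(2f)$ triples $(s,d,h)$. So for one of them, the following event has probability at least $f$:
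$$i\in\mathcal B_{s,d},\qquad h_s=h,\qquad I_h(r_s)\text{ is light in the labeling for }(s,d),\qquad|p(i,s)-r_s|\ge\varepsilon.\tag{11}$$

*Case $h>1/m$.* Within a block, the source error minus the target error equals $\Delta$. By (9), the values of $\mathbb E_\sigma\mu$ for the two offset probes at scale $h$ differ by
$$\nu^2\sum_i\mathbb E|\psi_{ii}\Delta|\ge\nu^2fwmh/2.$$
One of them therefore has $|\mathbb E_\sigma\mu|\ge\nu^2fwmh/4$.

Given a target score, the kernel is supported on at most three light intervals of length $h$. Thus $\sum_{i,j}\mathbb E\psi_{ij}^2\le wm\cdot12\Lambda(mh)^2$. By (10) and Jensen's inequality, $\mathbb E_\sigma\mathcal N\le36\Lambda\nu^3wm^3h^2$. So
$$\frac{(\mathbb E_\sigma\mu)^2}{\mathbb E_\sigma\mathcal N}\ge\frac{\nu f^2w}{576\Lambda m}\ge\frac{\ell^3}{576}\ge\ell^2.$$

*Case $h=1/m$.* For the collision probe, (9) equals $\nu^2S$, where
$$S=\sum_i\ \sum_{I\text{ light},\,|I|=1/m}\big(\mathbb E[e_i\mathbf 1\{r_i\in I\}]\big)^2.$$

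Let $f_i$ be the probability of (11) given block $i$. The source and target scores are independent, so some value of the target score gives (11) conditional probability at least $f_i$. That value confines the source score to three intervals of length $1/m$.

If $f_i>0$, one of these intervals is light, has probability at least $f_i/3$, and contains a point at distance at least $\varepsilon$ from $p(i,s)$. Since $\varepsilon\ge2/m$, the error on this interval has constant sign and size at least $\varepsilon/2$. By Cauchy–Schwarz,
$$S\ge\frac{\varepsilon^2}{36}\sum_if_i^2\ge\frac{\varepsilon^2f^2wm}{36},\qquad\text{so}\qquad\nu S\ge\frac{\ell^9\sqrt{wm}}{36}.$$

Light intervals of length $1/m$ have load at most $4\Lambda$. So (10) gives $\mathbb E_\sigma\mathcal N\le4\Lambda\nu^2wm+8\Lambda\nu^3S$, and
$$\frac{(\mathbb E_\sigma\mu)^2}{\mathbb E_\sigma\mathcal N}\ge\min\Big\{\frac{(\nu S)^2}{8\Lambda wm},\frac{\nu S}{16\Lambda}\Big\}\ge\ell^2.$$

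In both cases a probe is strong, which is a contradiction. ∎

Take the pair $(s,d)$ of Claim 3. By Claim 2, a trial rejects with probability at least $1/2592$ on average over $\sigma$, and hence for some fixed $\sigma$. The corresponding review runs $\ell$ independent trials, so it rejects with probability $1-o(1)$. With (7), this proves the term $\sqrt a\,N(\pi N)^{1/4}$.

**Step 6: the term $N\log k$.** This is a standard mean-estimation argument. Take $g=\lfloor\log_2k\rfloor$ points of mass $\pi/g$, and one point of mass $1-\pi$ with outcome $0$. Point $i$ has risk $p_i=\frac12+\gamma\zeta_i$, where $\gamma=\ell/\sqrt{\pi N}$ and the $\zeta_i$ are independent fair signs.

For each $\sigma\in\{\pm1\}^g$, let $\varphi$ equal $\sigma_i$ at point $i$ and $0$ at the extra point. Use $\varphi$ as a three-valued attribute, and reject if $U^2>\ell V$, with $U$ and $V$ computed from all $N$ records. As before, the level is at most $2e^{-2\ell}$.

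Suppose $n\le gN/\ell^3$. Flipping one $\zeta_i$ changes the law of the training sample by KL divergence $O(n\pi\gamma^2/g)=o(1)$. So the mean score $\bar r_i$ at point $i$ satisfies $\zeta_i(\bar r_i-\frac12)\le0$ with probability at least $\frac12-o(1)$. For some fixed $\zeta$, with probability at least $1/3$ over training, this happens at $g/10$ or more points.

On that event, take the review with $\sigma_i=\mathrm{sgn}(p_i-\bar r_i)$, breaking ties arbitrarily. It has
$$\mathbb EU\ge\frac{\pi N\gamma}{10}=\frac{\ell\sqrt{\pi N}}{10},\qquad\operatorname{Var}U\le\pi N,\qquad\mathbb EV\le\pi N.$$
By Chebyshev's and Markov's inequalities, it rejects with probability $1-o(1)$. ∎
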